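\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[UKenglish]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode,hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathsf{E}}}
\newcommand{\K}{{\mathsf{K}}}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\A}{\mathcal A}
\newcommand{\softO}{\widetilde{O}}
\DeclareMathOperator{\supp}{supp}

\title{Fast Deterministic Normal Bases from Powers of Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Let $\E=\Fq[x]/(\Gamma)$, where $\Gamma$ is a given irreducible
  polynomial of degree $n$ over the finite field $\Fq$, and $\Fq$ is
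  itself given in a power basis over its prime field.  Giesbrecht,
  Jamshidpey and Schost proved that a normal element of $\E/\Fq$ can be
  found deterministically in
  $O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2 q)$ bit
  operations, for every fixed $\epsilon>0$.  We give a short proof of
  this theorem that uses only textbook polynomial arithmetic and treats
  all $q$ alike.

  An element is normal when its Lagrange resolvent vanishes at no $n$th
  root of unity.  A substitution followed by a power moves the set of
  roots at which a resolvent is nonzero, and one gcd forms the union of
  two such sets.  Starting from one root of each order, we reach all
  roots in $O(\log^2 n)$ moves.  With one further product, the method
  gives a whole normal basis in $\softO(n^2+n\log q)$ operations
  in~$\Fq$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $q$ be a power of a prime $p$, let $\Gamma\in\Fq[x]$ be irreducible
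of degree $n$, and put $\E=\Fq[x]/(\Gamma)$.  An element $\beta\in\E$ is
\emph{normal} if its conjugates
\[
  \beta,\ \beta^q,\ \ldots,\ \beta^{q^{n-1}}
\]
are linearly independent over $\Fq$.  They then form a \emph{normal
basis}, in which a $q$th power is computed by rotating the coordinates.
We consider the problem of finding such a $\beta$ from $\Gamma$ without
using randomness.

Polynomial-time solutions were given by L\"uneburg~\cite{Lun86},
Lenstra~\cite{Len91} and Bach, Driscoll \& Shallit~\cite{BacDri93}, and
Augot \& Camion~\cite{AugCam94} reached $O(n^3+n^2\log q)$ operations in
$\Fq$.  If random choices are allowed, an expected
$\softO(n^2+n\log q)$ operations suffice, by von zur Gathen \&
Giesbrecht~\cite{GatGie90}.  Throughout, $\softO(f)$ stands for
$f\cdot(\log (2+f))^{O(1)}$.

Giesbrecht, Jamshidpey \& Schost~\cite[Theorem~5.1]{GieJam26} recently
came close to the randomized bound with a deterministic algorithm.  For
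$\Fq$ given in a power basis over $\Fp$, and any fixed $\epsilon>0$, it
takes
\begin{equation}
  \label{eq:complexity}
  O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2 q)
\end{equation}
bit operations.  They search a one-parameter family of elements, whose
bad parameters are the roots of a circulant polynomial determinant.
Computing that determinant involves dynamic evaluation, $p$-adic
lifting, and power projection modulo triangular sets, which rests on the
algorithm of Kedlaya \& Umans~\cite{KedUma11}.  When $q\le n(n-1)$ they
also construct a larger ground field and descend from it.  They regard a
comparable bound in the algebraic model, where one counts operations in
$\Fq$, as apparently out of reach.

We prove~\eqref{eq:complexity} with none of these tools and with no case
distinction on $q$; see Theorem~\ref{thm:main}.  The only subroutines
are multiplication, division, gcd and multipoint evaluation of
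univariate polynomials.  The algorithm is therefore algebraic, and a
small variation outputs a whole normal basis in $\softO(n^2+n\log q)$
operations in $\Fq$, matching~\cite{GatGie90}; see
Theorem~\ref{thm:soft}.  We do not reprove the separate theorem
of~\cite{GieJam26} on circulant determinants.

Here is the idea.  The \emph{resolvent} of $a\in\E$ is
$u=\sum_{i<n}a^{q^i}z^{-i}\in\E[z]/(z^n-1)$, and its \emph{support} is
the set of $n$th roots of unity at which it is nonzero.  We want a
resolvent with full support.  From two resolvents, one gcd produces a
third whose support is the union of theirs.  The difficulty is that each
such step costs $\softO(n^2)$, so we cannot afford to collect the roots
one at a time.  However, if $km\equiv1\pmod n$, then
\[
  u(z^m)^k
\]
is again a resolvent, and its support consists of the $k$th powers of
the roots in the support of $u$.  It is thus enough to find one root of
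each order.  After that, $O(\log^2n)$ powers and unions give all the
others.

The ingredients have precedents.  The resolvent criterion is Hensel's;
see~\cite[Theorem~2.2.4]{Gao93}.  Combining elements by means of gcds is
the usual way to build a cyclic vector, as in~\cite{Lun86,BacDri93}.
Powers of Lagrange resolvents belong to Kummer theory, which
Semaev~\cite{Sem89} applied to normal bases and Lenstra~\cite{Len91} to
field isomorphisms.  Closest to our key step is the descent
in~\cite[Section~5.1]{GieJam26}, where $\ell$ conjugate resolvents, all
units, are multiplied and the product is turned into a resolvent by the
change of variable $z\mapsto z^\ell$.  We apply that identity to the
powers of a single resolvent that is not yet a unit, in order to move
its support.  Wu \& Zhu~\cite[proof of Lemma~2.1]{WuZhu26} form unions of
power images of a set of roots of unity by repeated doubling, as we do,
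for the purpose of factoring $z^n-1$.

Section~\ref{sec:prelim} lists the standard facts that we use.
Section~\ref{sec:criterion} introduces resolvents and proves the
criterion.  Section~\ref{sec:operations} shows how to unite, move and
initialize supports, and Section~\ref{sec:main} assembles these three
operations into the algorithm.

\section{Preliminaries}
\label{sec:prelim}

We may assume that $\Gamma$ is monic and that $n>1$.  Let
$\sigma\colon a\mapsto a^q$ be the Frobenius automorphism of $\E$; it has
order $n$ and fixed field $\Fq$.  Put $\theta=x\bmod\Gamma$ and
$\theta_i=\sigma^i(\theta)$.  The elements
$\theta_0,\ldots,\theta_{n-1}$ are distinct.

Let $r$ be the largest divisor of $n$ prime to $p$, and let $\mu$ be the
group of $n$th roots of unity in an algebraic closure of $\E$.  It is
cyclic of order $r$, and its elements are the roots of the squarefree
polynomial
\[
  \varphi=z^r-1 .
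\]
For $d\mid r$, the elements of order $d$ are the roots of the cyclotomic
polynomial $\Phi_d\in\Fq[z]$, a divisor of $\varphi$.  The group
$U=(\ZZ/n\ZZ)^\times$ acts on $\mu$ by $\zeta\mapsto\zeta^k$.  Since $U$
maps onto $(\ZZ/d\ZZ)^\times$, the elements of order $d$ form a single
orbit.  The number $\tau(r)$ of divisors of $r$ is
$O_\epsilon(n^\epsilon)$ for every $\epsilon>0$
\cite[Theorem~315]{HarWri79}.  Roots of unity appear only in the proofs;
the algorithm never constructs one.

An \emph{operation} in a field is an addition, subtraction,
multiplication, division or zero test.

\begin{fact}[Fast arithmetic {\cite[Chapters~8--11]{GatGer13}}]
  \label{fact:arith}
  Over any field $\K$, each of the following can be done
  deterministically in $\softO(n)$ operations in $\K$, for polynomials
  of degree $O(n)$: multiplication, division with remainder, the
  extended gcd, evaluation at $n$ points, and expansion to $n$ terms of
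  a quotient whose denominator has nonzero constant term.
\end{fact}

In particular, an operation in $\E$ costs $\softO(n)$ operations in
$\Fq$, so for $\K=\E$ each of these tasks costs $\softO(n^2)$ operations
in $\Fq$.  Likewise, with fast integer arithmetic, an operation in
$\Fq=\Fp[y]/(\Lambda)$ costs $\softO(\log q)$ bit operations.

The table $\theta_0,\ldots,\theta_{n-1}$ costs $\softO(n^2+n\log q)$
operations in $\Fq$, by the following method of von zur Gathen \&
Shoup~\cite{GatSho92}.  Compute $\theta_1$ by repeated squaring.  If
$\theta_1,\ldots,\theta_m$ are known and $\theta_m=h(\theta)$, with
$h\in\Fq[x]$ of degree less than $n$, then $\theta_{m+i}=h(\theta_i)$ for
$1\le i\le m$.  Thus one multipoint evaluation over $\E$ doubles $m$.

\section{A resolvent criterion for normality}
\label{sec:criterion}

Let $\A=\E[z]/(z^n-1)$, with elements represented by polynomials of
degree less than $n$.  We let $\sigma$ act on $\E[z]$ and on $\A$ through
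the coefficients, fixing $z$.  Call $u\in\A$ a \emph{resolvent} if
\[
  \sigma(u)=zu .
\]
For $u=\sum_{i=0}^{n-1}u_iz^{-i}$, this equation says that
$u_{i+1}=\sigma(u_i)$ for all $i$ modulo $n$.  The resolvents are
therefore exactly the elements
\[
  \rho(a)=\sum_{i=0}^{n-1}\sigma^i(a)z^{-i},\qquad a\in\E,
\]
and $a$ is the constant coefficient of $\rho(a)$.  The map $\rho$ is
injective and $\Fq$-linear, and $\rho(\sigma(a))=z\rho(a)$.  Hence
\begin{equation}
  \label{eq:linear}
  \rho\bigl(g(\sigma)(a)\bigr)=g(z)\rho(a)
  \qquad\text{for } g\in\Fq[z],\ a\in\E .
\end{equation}
In particular, the resolvents form an $\Fq[z]$-submodule of $\A$.

Evaluation at any $\zeta\in\mu$ is a ring homomorphism on $\A$.  Define
the \emph{support} of $u\in\A$ by
\[
  \supp u=\{\zeta\in\mu: u(\zeta)\ne0\}.
\]

\begin{lemma}[Hensel's criterion]
  \label{lem:criterion}
  If $\supp\rho(\beta)=\mu$, then $\beta$ is normal over $\Fq$.
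\end{lemma}

\begin{proof}
  The polynomial $\rho(\beta)$ has no root in common with $z^n-1$, so it
  is a unit of $\A$.  Suppose $g(\sigma)(\beta)=0$, where $g\in\Fq[z]$
  has degree less than $n$.  Then $g\rho(\beta)=0$ in $\A$
  by~\eqref{eq:linear}, and so $g=0$.
\end{proof}

\section{Computing resolvents with larger support}
\label{sec:operations}

\subsection{Uniting two supports}

\begin{lemma}[Union]
  \label{lem:union}
  Given resolvents $u$ and $v$, one can compute a resolvent $u\vee v$
  with
  \[
    \supp(u\vee v)=\supp u\cup\supp v
  \]
  in $\softO(n^2)$ operations in $\Fq$.
\end{lemma}

\begin{proof}
  Let $f$ be the monic gcd of $\varphi$ and $u$ in $\E[z]$.  We have
  $\sigma(u)\equiv zu\pmod\varphi$, and $z$ is prime to $\varphi$, so
  $\sigma(f)=\gcd(\varphi,zu)=f$.  Thus $f\in\Fq[z]$, and
  \[
    u\vee v=u+(\varphi/f)\,v
  \]
  is a resolvent.  As $\varphi$ is squarefree, the roots of $\varphi/f$
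  are exactly the elements of $\supp u$.  At $\zeta\in\supp u$, the
  value of $u\vee v$ is therefore $u(\zeta)\ne0$.  At any other
  $\zeta\in\mu$, it is $v(\zeta)$ times a nonzero factor.  The
  computation takes one gcd, one division and one product over $\E$.
\end{proof}

\subsection{Moving a support}

For any integer $m\ge0$, the substitution $z\mapsto z^m$ is an
$\E$-algebra endomorphism of $\A$ that commutes with $\sigma$.  It is
computed by reducing exponents modulo $n$, with at most $n$ additions in
$\E$.  Applying it to $\sigma(u)=zu$, we see that every resolvent $u$
satisfies
\begin{equation}
  \label{eq:subst}
  \sigma\bigl(u(z^m)\bigr)=z^m\,u(z^m).
\end{equation}

\begin{lemma}[Twist]
  \label{lem:twist}
  Given a resolvent $u$ and $k\in U$, one can compute a resolvent
  $u^{[k]}$ with
  \[
    \supp u^{[k]}=\{\zeta^k:\zeta\in\supp u\}
  \]
  in $\softO(n^2)$ operations in $\Fq$.
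\end{lemma}

\begin{proof}
  Take $1\le k,m<n$ with $km\equiv1\pmod n$, and put
  \[
    u^{[k]}=u(z^m)^k .
  \]
  By~\eqref{eq:subst}, $\sigma(u^{[k]})=z^{mk}u^{[k]}=zu^{[k]}$, so this
  is a resolvent.  For $\zeta\in\mu$ we have
  $u^{[k]}(\zeta^k)=u(\zeta)^k$.  Since $\zeta\mapsto\zeta^k$ permutes
  $\mu$, the support is as stated.  Repeated squaring takes $O(\log n)$
  products in~$\A$.
\end{proof}

A few twists will suffice to cover every orbit of $U$, because of the
next lemma.

\begin{lemma}[Short list of exponents]
  \label{lem:list}
  In $\softO(n^2)$ bit operations one can compute a list
  $k_1,\ldots,k_t\in U$, with $t=O(\log^2n)$, such that every element of
  $U$ equals $\prod_{i\in I}k_i$ for some $I\subseteq\{1,\ldots,t\}$.
\end{lemma}

\begin{proof}
  Scan $U$, and keep an element whenever it lies outside the subgroup
  generated by those kept before.  That subgroup at least doubles each
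  time, so we obtain at most $\log_2n$ generators of $U$.  A table of
  the subgroup can be updated with at most $n^2$ multiplications modulo
  $n$ per generator.  Now list $k^{2^j}$ for every generator $k$ and all
  $0\le j\le\log_2n$.  Each element of $U$ is a product of powers of the
  generators with exponents in $\{0,\ldots,n-1\}$, and the binary digits
  of these exponents give $I$.
\end{proof}

\subsection{Finding one root of a given order}

\begin{lemma}[Seed]
  \label{lem:seed}
  Let $d\mid r$.  Given $\Phi_d$ and $\theta_0,\ldots,\theta_{n-1}$, one
  can compute a resolvent $v_d$ whose support contains an element of
  order $d$ in $\softO(n^2)$ operations in $\Fq$.
\end{lemma}

\begin{proof}
  Write $g=(z^n-1)/\Phi_d=\sum_{i=0}^{n-1}g_iz^i$, and put
  \[
    s_j=g(\sigma)(\theta^j)=\sum_{i=0}^{n-1}g_i\theta_i^{\,j}
    \qquad(j\ge0).
  \]
  The Vandermonde matrix $(\theta_i^{\,j})_{0\le i,j<n}$ is invertible
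  and $g\ne0$, so $s_j\ne0$ for some $j<n$.  Take the least such $j$ and
  set $v_d=\rho(\theta^j)$.  By~\eqref{eq:linear},
  $gv_d=\rho(s_j)\ne0$ in $\A$, so $\Phi_d$ does not divide $v_d$.  Since
  $\Phi_d$ is squarefree, one of its roots lies in $\supp v_d$.

  To find $j$, use the identity
  \[
    \sum_{j\ge0}s_jT^j=\sum_{i=0}^{n-1}\frac{g_i}{1-\theta_iT}
    \quad\text{in }\E[[T]].
  \]
  Add the $n$ fractions in pairs along a balanced binary tree, and
  expand the result to $n$ terms.  The tree has $O(\log n)$ levels, and
  the degrees on each level sum to $O(n)$, so this takes $\softO(n)$
  operations in $\E$.  The coefficients $\theta_i^{\,j}$ of $v_d$ then
  take $O(n\log n)$ products in $\E$.
\end{proof}

\section{Main algorithm: normal bases over any finite field}
\label{sec:main}

\subsection{The algorithm and its complexity}

On input $\Gamma$, do the following.

\begin{enumerate}[leftmargin=2em]
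\item\label{step:pre} Compute $\theta_0,\ldots,\theta_{n-1}$ and the list
  $k_1,\ldots,k_t$ of Lemma~\ref{lem:list}.  Set $u=0$.
\item\label{step:seed} For each divisor $d$ of $r$, in increasing order,
  obtain $\Phi_d$ by dividing $z^d-1$ by the $\Phi_e$ with $e\mid d$ and
  $e<d$, compute $v_d$ by Lemma~\ref{lem:seed}, and replace $u$ by
  $u\vee v_d$.
\item\label{step:twist} For $i=1,\ldots,t$, replace $u$ by
  $u\vee u^{[k_i]}$.
\item Return the constant coefficient $\beta$ of $u$.
\end{enumerate}

\begin{theorem}
  \label{thm:main}
  Suppose we are given $\Fq=\Fp[y]/(\Lambda)$, with $\Lambda\in\Fp[y]$
  irreducible, and $\E=\Fq[x]/(\Gamma)$, with $\Gamma\in\Fq[x]$
  irreducible of degree $n$.  The deterministic algorithm above returns
  a normal element of $\E/\Fq$.  For every fixed $\epsilon>0$, it takes
  \[
    O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2q)
  \]
  bit operations.
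\end{theorem}

\begin{proof}
  The element $u$ is a resolvent throughout.  By Lemmas~\ref{lem:union}
  and~\ref{lem:seed}, its support $S$ after Step~\ref{step:seed}
  contains an element of every order $d\mid r$, so $S$ meets every orbit
  of $U$ on $\mu$.  By Lemmas~\ref{lem:union} and~\ref{lem:twist} and
  induction on $i$, the support after the $i$th pass through
  Step~\ref{step:twist} is
  \[
    \Bigl\{\zeta^k:\ \zeta\in S,\ \ k=\prod_{j\in I}k_j
      \text{ for some }I\subseteq\{1,\ldots,i\}\Bigr\}.
  \]
  For $i=t$, the exponent $k$ runs through all of $U$, and this set is
  $\mu$.  As $u=\rho(\beta)$, Lemma~\ref{lem:criterion} shows that
  $\beta$ is normal.

  The $\theta_i$ cost $\softO(n^2+n\log q)$ operations in $\Fq$.  Each
  $\Phi_d$ needs fewer than $n$ divisions in $\Fq[z]$.  Hence, by
  Section~\ref{sec:operations}, each of the $\tau(r)+O(\log^2n)$ passes
  through Steps~\ref{step:seed} and~\ref{step:twist} costs $\softO(n^2)$
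  operations in $\Fq$.  The total number of bit operations is
  \[
    \softO(\tau(r)\,n^2\log q)+\softO(n\log^2q),
  \]
  which also covers Lemma~\ref{lem:list} and the integer arithmetic on
  divisors and exponents.  The claim follows from
  $\tau(r)=O_\epsilon(n^\epsilon)$.
\end{proof}

\subsection{A softly quadratic variant}

The proof of~\eqref{eq:complexity} is complete.  We add a refinement
that removes the factor $\tau(r)$.  It is a resolvent analogue of the
classical fact that normal elements of extensions of coprime degrees
have a normal product; see~\cite[Section~2.3]{Gao93}.

\begin{theorem}
  \label{thm:soft}
  Given an irreducible $\Gamma\in\Fq[x]$ of degree $n$, all elements of
  a normal basis of $\Fq[x]/(\Gamma)$ over $\Fq$ can be computed
  deterministically in $\softO(n^2+n\log q)$ operations in $\Fq$.  With
  $\Fq$ given as in Theorem~\ref{thm:main}, this takes
  $\softO(n^2\log q+n\log^2q)$ bit operations.
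\end{theorem}

\begin{proof}
  Run Steps~\ref{step:pre}--\ref{step:twist}, but in
  Step~\ref{step:seed} use only $d=1$ and the prime powers $d\mid r$.
  This set of integers is closed under taking divisors and has at most
  $1+\log_2r$ elements.  By the preceding proof, the cost is within the
  stated bounds, and $\supp u$ contains $1$ and every element of $\mu$ of
  prime power order.

  By trial division, write $n=n_1\cdots n_h$ as a product of powers of
  distinct primes, so $h\le\log_2n$.  Choose $0\le e_i<n$ with
  $e_i\equiv1\pmod{n_i}$ and $e_i\equiv0\pmod{n/n_i}$, and compute
  \[
    w=u(z^{e_1})\cdots u(z^{e_h})
  \]
  in $\softO(n^2)$ operations in $\Fq$.  Since
  $e_1+\cdots+e_h\equiv1\pmod n$, equation~\eqref{eq:subst} shows that
  $w$ is a resolvent.  For $\zeta\in\mu$, the order of $\zeta^{e_i}$
  divides $n_i$, so $u(\zeta^{e_i})\ne0$ for each $i$.  Thus
  $\supp w=\mu$, and by Lemma~\ref{lem:criterion} the $n$ coefficients
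  of $w$ form a normal basis.
\end{proof}

\end{document}
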